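\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}

\title{Limits of Strengthening Edge-Triggered ILP Models\\
for the Vertex Coloring Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The assignment, partial-ordering and representatives models for the vertex coloring problem have a common form.
Each is a fixed list of linear constraints, and a constraint is switched on when the input graph contains a prescribed set of edges.
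We call such models \emph{edge-triggered} and prove unconditional limits for all of them, with arbitrary auxiliary variables and arbitrary real coefficients.
Let $n$ be the number of vertices and $c>0$ a small absolute constant.
Every edge-triggered model of polynomial size has LP bound $O(1)$ on some graph that contains a clique of size $n^c$.
For every such model of size at most $2^{n^c}$, there is a graph that is not $3$-colorable, but on which branching on the binary variables needs more than $2^{n^c}$ leaves to raise the bound above $3$.
Every such model of that size also needs $\Omega(n\log n)$ binary variables, which is tight.
The proofs rest on a lower bound for Farkas certificates that does not depend on the margin of infeasibility.
It also gives exponential lower bounds for monotone linear programs, as asked for by de Oliveira Oliveira and Pudl\'ak and by Hrube\v{s}.
\end{abstract}

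\section{Introduction}
\label{sec:intro}

The vertex coloring problem asks for the least number $\chi(G)$ of colors with which the vertices of a graph $G=(V,E)$ can be colored so that the ends of every edge differ.
Many exact algorithms for it solve an integer linear programming (ILP) model by branch-and-bound.
Their success depends on the size of the model, on its number of integer variables, and on the value of its LP relaxation, the \emph{dual bound}.

The set covering model~\cite{MT96} has a strong dual bound, the fractional chromatic number, but it has exponentially many variables.
The assignment model~\cite{MZ06}, the representatives model~\cite{CCF04} and the partial-ordering model~\cite{JM18} have polynomial size.
Their dual bounds are weaker. That of the assignment model is $2$ on every graph with an edge.
Jabrayilov and Mutzel~\cite{JM22} strengthened the partial-ordering model so that its dual bound is at least $2+1/|V|$ on every connected graph with $\chi(G)>2$.
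How far can such strengthening go?
Can other variables and constraints give a model of polynomial size whose dual bound grows with $\chi(G)$, or one that at least detects $\chi(G)>3$?

The theory of extended formulations does not answer these questions.
Its size lower bounds~\cite{Y91,FMPTW15,CLRS16,KMR17} concern a fixed feasible region with a varying objective function.
So do the known bounds on the number of integer variables, such as $\Omega(n/\log n)$ for matchings, cuts and tours~\cite{CWZ18} and $\Omega(n/\log^2 n)$ for stable sets~\cite{SSW23}.
In a coloring model the objective is fixed, and the graph determines the \emph{constraints}.
Such an LP may exclude a coloring with $h$ colors by an arbitrarily small margin, which the approximation arguments of that theory cannot detect.

This difficulty is known in complexity theory.
De Oliveira Oliveira and Pudl\'ak~\cite{OP19} introduced linear programs that depend monotonically on a Boolean input.
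They showed that these can be much stronger than monotone circuits and real monotone span programs, and asked for explicit superpolynomial lower bounds.
Hrube\v{s}~\cite{H20} posed the closely related problem of bounding the nonnegative rank of a shifted matrix $M-\varepsilon$ for all $\varepsilon>0$ at once; see~\cite{P26} for recent bounds for particular shifts.
One motivation of~\cite{OP19} was to prove lower bounds for DAG-like Lov\'asz--Schrijver proofs.
Sheshadri~\cite{S26} recently obtained such bounds for the clique--coloring formula.

\medskip
\noindent\textit{Our contribution.}
We consider \emph{edge-triggered} models on $n$ vertices (Definition~\ref{def:model}).
They consist of a fixed list of linear constraints, each of which is active when $G$ contains a prescribed set of edges.
The size $s$ is the number of inequalities in the list.
We assume no symmetry, no bound on the coefficients and no complexity hypothesis.
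Below, $c>0$ is a small absolute constant and $n$ is large.

\begin{itemize}
\item Every edge-triggered model of size $s\ge n$ has dual bound $O(\log s/\log n)$ on some graph with a clique of size $n^c$.
Up to a constant factor, listing all small cliques is therefore the best one can do.
For polynomial size, the bound remains $O(1+\log L)$ on some such graph after branching on binary variables with $L$ leaves (Theorem~\ref{thm:dual}).

\item The result of~\cite{JM22} for two colors has no analogue for three.
Every edge-triggered model of size at most $2^{n^c}$ needs more than $2^{n^c}$ such leaves to prove $\chi(G)>3$ for some graph $G$ that is not $3$-colorable (Theorem~\ref{thm:three}).

\item Every edge-triggered model of size at most $2^{n^c}$ has $\Omega(n\log n)$ binary variables.
This is attained by writing the color of each vertex in binary (Theorem~\ref{thm:binary}).

\item The monotone linear programs of~\cite{OP19} with the input on the right-hand side need size $2^{n^{\Omega(1)}}$ to separate cliques from colorable graphs.
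The same bound holds for the nonnegative rank in the problem of~\cite{H20}, for every shift (Corollary~\ref{cor:mlp}).
We know of no earlier superpolynomial bound for either problem.
\end{itemize}

All four results follow from Theorem~\ref{thm:cert}, whose proof joins two known methods.
One is the decomposition of rectangles into dense pieces~\cite{GLMWZ16,KMR17}. It handles nonnegativity, but leaves small additive errors.
The other is the rank method for span programs~\cite{R90,PR17}. It ignores the size of coefficients, but cannot use nonnegativity.
We remove the pieces on which the first method fails and show that they contribute little rank.
Then we rescale what remains.
The decomposition and the scaling depend on each other, and we obtain them together as a fixed point.
Rescaling a matrix in order to bound its rank is an idea from~\cite{F02,BDWY11}.

\medskip
\noindent\textit{Outline.}
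Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:models} describes the models.
Section~\ref{sec:cert} proves the lower bound for certificates.
Section~\ref{sec:results} applies it to dual bounds, branch-and-bound trees and binary variables.

\section{Notations}
\label{sec:notation}

We write $[k]=\{1,\dots,k\}$, and $\log$ is the binary logarithm.
Unless stated otherwise, graphs have the vertex set $V=[n]$.
A \emph{coloring} $\kappa$ is any map from $V$ to a set of colors.
The graph $K_\kappa$ joins all pairs of vertices with different colors.
For a set $U$ of vertices, $\delta(U)$ is the set of edges with exactly one end in $U$.

We view matrices as functions of a row and a column, and products of matrices are entrywise.
The symbol $\Ex$ denotes the uniform average, and $\|f\|_\rho=(\Ex|f|^\rho)^{1/\rho}$.
The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it.
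We use three classical results.

\begin{itemize}
\item \emph{Bonami's inequality}~\cite[Chapter~9]{OD14}.
A polynomial $Q$ of degree $i$ in independent uniform signs satisfies $\|Q\|_\rho\le(\rho-1)^{i/2}\|Q\|_2$ for $\rho\ge2$.
\item \emph{Sinkhorn's theorem}~\cite{S67}.
For a matrix $N$ with positive entries, there are unique positive $u,v$ with $\Ex u=1$ such that every row and every column of $u(x)N(x,\omega)v(\omega)$ has average~$1$.
\item \emph{Kakutani's theorem}.
Let $\Phi$ map each point of a nonempty compact convex set $\mathcal D\subseteq\mathbb R^k$ to a nonempty convex subset of $\mathcal D$.
If the graph of $\Phi$ is closed, then $D\in\Phi(D)$ for some $D$.
\end{itemize}

\section{Edge-triggered models}
\label{sec:models}

\subsection{The general form of the known models}

With $n$ available colors, the assignment model reads
\begin{align*}
\mathrm{ASS}:\qquad \min\ &\textstyle\sum_{i=1}^n w_i\\
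\text{subject to}\quad &\textstyle\sum_{i=1}^n x_{v,i}=1 &&\text{for all } v\in V,\\
&x_{u,i}+x_{v,i}\le w_i &&\text{for all } uv\in E,\ i\in[n],\\
&x_{v,i},\,w_i\in\{0,1\} &&\text{for all } v\in V,\ i\in[n].
\end{align*}
The graph only decides which inequalities from a fixed list are present. We take this as a definition.

\begin{definition}\label{def:model}
A \emph{system} of size $s$ consists of linear equations and $s$ linear inequalities $A_j(p)\ge0$ in a vector $p$ of real variables.
Each inequality has a \emph{trigger} $E_j\subseteq\binom V2$, which may be empty.
A \emph{solution for $G$} is a vector that satisfies all equations and all inequalities with $E_j\subseteq E(G)$.
The system is \emph{feasible for $G$} if there is such a solution.

An \emph{edge-triggered model} is a system together with a linear objective function and $d\ge0$ variables $p_1,\dots,p_d$ that are declared binary.
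The bounds $0\le p_i\le1$, $i\in[d]$, are among the inequalities with empty trigger.
We require that, for every graph $G$ with an edge, the minimum of the objective over all solutions with $p_1,\dots,p_d\in\{0,1\}$ is $\chi(G)$.
\end{definition}

Deleting edges preserves solutions.
So for $h\ge2$, every $h$-colorable graph has a solution of value at most $h$ in which the binary variables are integral.

The model ASS is edge-triggered and has size $O(n^3)$.
The same holds for the partial-ordering models POP, POP1 and POP2 and their hybrid versions~\cite{JM18,JM22}, with $n$ colors and a fixed chosen vertex.
It also holds for the representatives model, if we keep a variable for every ordered pair of vertices and let the edge $uv$ trigger the constraints that set the variables of this pair to zero.
Clique inequalities, odd cycle inequalities and symmetry breaking constraints of this form can be added, and each counts towards the size.

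\begin{remark}[what is not covered]
The definition excludes preprocessing that inspects $G$, such as deleting dominated vertices or searching for a clique to precolor.
It covers cutting planes only if they come from a list that is counted in $s$.
Some restriction of this kind is needed, since a model that depends on $G$ arbitrarily can simply state that the objective is at least $\chi(G)$.
Linearity matters too: the semidefinite bound of Lov\'asz~\cite{L79} is at least the clique number.
\end{remark}

\subsection{Branch-and-bound trees}

A \emph{tree} for a model and a graph $G$ is a binary tree in which every inner node fixes a binary variable, to $0$ in one child and to $1$ in the other.
It may depend on $G$ arbitrarily.
Its \emph{bound} is the least value of the LP relaxations at its leaves, where an infeasible leaf has value $+\infty$.
The dual bound is the bound of the tree with one leaf.

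Small trees can be replaced by a few rounds of lift-and-project~\cite{BCC93}.
This is a standard argument, compare~\cite{PS12}. We include it to check that it preserves the triggers.

\begin{lemma}\label{lem:tree}
Consider an edge-triggered model of size $s$, and let $h\ge2$ and $L\ge1$.
There is a system of size at most $(s+2)^{1+\log L}$ that is feasible for every $h$-colorable graph, and infeasible for every graph that has a tree with at most $L$ leaves and bound greater than $h$.
\end{lemma}

\begin{proof}
Let $M_0$ be the system of the model together with the inequality that the objective is at most $h$.
If $d=0$, we take $M_0$.
Otherwise, we obtain $M_{t+1}$ from $M_t$ as follows.
Let $p$ be the vector of all variables of $M_t$.
For $i\in[d]$ and $\beta\in\{0,1\}$, introduce a copy $p^{i,\beta}$ of $p$ and a variable $\lambda^{i,\beta}\ge0$, and require
\[
p=p^{i,0}+p^{i,1},\qquad \lambda^{i,0}+\lambda^{i,1}=1,\qquad p^{i,\beta}_i=\beta\lambda^{i,\beta}.
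\]
Impose every constraint of $M_t$ on every copy $p^{i,\beta}$, with the same trigger and with its constant term multiplied by $\lambda^{i,\beta}$.
As $2d\le s$, the sizes satisfy $s_{t+1}\le s(s_t+1)$, and hence $s_t+1\le(s+2)^{t+1}$.
A solution of $M_0$ with integral $p_1,\dots,p_d$ extends to every $M_t$.
So $M_t$ is feasible for every $h$-colorable graph.

A solution of $M_{t+1}$ restricts to a solution $p$ of $M_t$.
If $0<p_i<1$, then $p^{i,0}/\lambda^{i,0}$ and $p^{i,1}/\lambda^{i,1}$ are solutions of $M_t$ whose $i$-th variable is $0$ and $1$, respectively.
Both agree with $p$ on every binary variable that is integral in $p$.

Now take a tree for $G$ with bound greater than $h$.
We claim that if a solution of $M_t$ for $G$ satisfies the fixings of a node, then there are at least $2^{t+1}$ leaves below this node.
We use induction on the height of the node.
The node is not a leaf, since the solution has value at most $h$. This settles $t=0$.
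Let $t\ge1$.
If the branching variable is integral in the solution, we apply the claim to one child.
Otherwise, we apply it with $t-1$ to both children.
This proves the claim, and $M_{\lfloor\log L\rfloor}$ is the required system.
\end{proof}

\subsection{From systems to matrix identities}

The next lemma adapts the factorization argument of Yannakakis~\cite{Y91}.

\begin{lemma}\label{lem:farkas}
Let $\mathcal G$ be a set of graphs and $\mathcal K$ a nonempty set of colorings.
Suppose that a system of size $s$ is infeasible for every $G\in\mathcal G$ and feasible for every $K_\kappa$ with $\kappa\in\mathcal K$.
Then there is an identity of matrices on $\mathcal G\times\mathcal K$ of the form
\[
1+(\text{at most $s$ nonnegative rank-one terms})=(\text{at most $sn^2$ rank-one terms}).
\]
Each term on the right belongs to a pair $e\in\binom V2$. It is nonzero at $(G,\kappa)$ only if $e$ is an edge of $G$ that is monochromatic under $\kappa$.
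\end{lemma}

\begin{proof}
Let $p_\kappa$ be a solution for $K_\kappa$.
By Farkas' lemma, for $G\in\mathcal G$ there are multipliers $\lambda_j(G)\ge0$, which are zero unless $E_j\subseteq E(G)$, such that $\sum_j\lambda_j(G)A_j(p)=-1$ for all $p$ that satisfy the equations.
Splitting $A_j(p_\kappa)$ into its positive and negative part gives
\[
1+\sum_j\lambda_j(G)A_j(p_\kappa)^+=\sum_j\lambda_j(G)A_j(p_\kappa)^-.
\]
If $A_j(p_\kappa)<0$, then $E_j$ contains a pair that is monochromatic under $\kappa$.
We split the $j$-th term on the right according to the first such pair.
\end{proof}

\section{A lower bound for certificates}
\label{sec:cert}

Let $\Sigma$ be a vector space over $\F_2$ with $\sigma\ge2$ elements.
A \emph{pseudo-distribution of level $k$} on $\Sigma^\ell$ consists of a probability distribution $\mu_J$ on $\Sigma^J$ for every $J\subseteq[\ell]$ with $|J|\le k$, such that $\mu_I$ is the marginal of $\mu_J$ whenever $I\subseteq J$.
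We also require that each $\mu_J$ is uniform on its support.
A pattern $\zeta\in\Sigma^I$ is \emph{forbidden} if $\mu_I(\zeta)=0$.
Otherwise it is \emph{allowed}, and then $\mu_I(\zeta)\ge\sigma^{-|I|}$.

Let $X=[q]^\ell$ be the set of \emph{pointers} and $Y=\Sigma^{[\ell]\times[q]}$ the set of \emph{tables}.
A pointer $x$ selects the word $y[x]=(y_{e,x_e})_{e\in[\ell]}$ from a table $y$.
For $\alpha\in[q]^I$, we define $y[\alpha]\in\Sigma^I$ in the same way.

\begin{definition}
A \emph{certificate} of size $s$ is an identity
\begin{equation}\label{eq:cert}
1+\sum_{j=1}^s a_j(x)b_j(y)=\sum_{j=1}^s a'_j(x)b'_j(y)\qquad\text{for all }x\in X,\ y\in Y,
\end{equation}
with the following properties.
All $a_j$ and $b_j$ are nonnegative.
For every $j$, there is a set $I_j$ with $|I_j|\le3$ such that $a'_j(x)b'_j(y)\neq0$ only if $y[x]_{I_j}$ is forbidden.
\end{definition}

Throughout this section, we fix a pseudo-distribution of level $k$ and assume that
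\begin{equation}\label{eq:param}
k=32w\le\ell,\qquad w\ge3,\qquad R=2^r\ge(\sigma\ell)^{320},\qquad q=R^{16},
\end{equation}
where $w$ and $r$ are integers.
We put $B=\sigma\ell$ and $\Lambda=R^w$, so that $\Lambda\ge2^{960}$.
Our goal is to show that every certificate has size greater than $\Lambda$.

A \emph{character} of $\Sigma^\ell$ is a function $\gamma(z)=\prod_e(-1)^{\langle\lambda_e,z_e\rangle}$ with $\lambda_e\in\Sigma$.
Its \emph{support} is $\{e:\lambda_e\ne0\}$, and its \emph{degree} is the size of the support.
There are at most $B^i$ characters of degree at most $i$.
Let
\[
T=\sum_{\deg\gamma\le k}\mu(\gamma)\,\gamma,
\]
where $\mu(\gamma)$ is the mean of $\gamma$ under the distribution $\mu_J$ on its support $J$.
If a function $f$ depends only on a set $J$ of at most $k$ coordinates, then $\Ex[Tf]$ is the mean of $f$ under $\mu_J$.
From (\ref{eq:param}) we get
\begin{equation}\label{eq:tail}
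|T|\le B^k\le\Lambda^{0.1},\qquad \sum_{i>k-w}(B/R)^i\le(B/R)^{31w}\le\Lambda^{-30}.
\end{equation}
Let $\varphi_I(z)$ be $1$ if $z_I$ is forbidden, and $0$ otherwise.

\subsection{Forbidden patterns have small rank}

We only use tables of a special form.
Identify $[q]$ with $[R^{12}]\times\F_2^{4r}$ and write $x_e=(i_e,t_e)$.
Labels made of a large index and a short bit vector also appear in~\cite{S26}.
Fix a linear map $\Pi\colon\F_2^{4r}\to\Sigma$ such that $\Pi^{\mathsf T}\lambda$ has at least $r$ nonzero entries for every nonzero $\lambda\in\Sigma$.
By Hoeffding's inequality, a random map fails with probability at most $\sigma\exp(-r/2)<1$.

Let $\Omega$ be the set of all triples $\omega=(\eta,\theta,\xi)$ with
\[
\eta_{e,i}\in\Sigma,\qquad \theta_e\in\F_2^{4r},\qquad \xi_{e,i}\in\{-1,1\}\qquad(e\in[\ell],\ i\in[R^{12}]).
\]
Each $\omega$ defines the table
\[
y_{e,(i,t)}=\eta_{e,i}+\Pi(t\circ\theta_e),
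\]
where $\circ$ is the coordinatewise product.
From now on, matrices have rows in $X$ and columns in $\Omega$.
We regard functions of $y$ as functions of $\omega$, and functions of $z$, such as $T$ and $\varphi_I$, as matrices by substituting $z=y[x]$.
For fixed $x$ and uniform $\omega$, the word $y[x]$ is uniform. Hence $\Ex T=1$.
Finally, let
\[
\psi(x,\omega)=\prod_{e\in[\ell]}\xi_{e,i_e}(-1)^{\langle t_e,\theta_e\rangle}.
\]
The $q^\ell$ rows of this sign matrix are orthonormal with respect to $\Ex_\omega$.

\begin{lemma}\label{lem:rank}
If $|I|\le w$, then $\rank(\psi\,T\varphi_I)\le\Lambda^{-30}q^\ell$.
\end{lemma}

\begin{proof}
If $\deg\gamma\le k-w$, then $\varphi_I\gamma$ depends on at most $k$ coordinates and vanishes on the support of their distribution.
So $\Ex[T\varphi_I\gamma]=0$, and $T\varphi_I$ is a linear combination of characters of degree greater than $k-w$.

For a character $\gamma$, the factor of $\psi\gamma$ that belongs to coordinate $e$ is
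\[
\xi_{e,i_e}\,(-1)^{\langle\lambda_e,\eta_{e,i_e}\rangle}\,(-1)^{\langle\mathbf 1+\Pi^{\mathsf T}\lambda_e,\;t_e\circ\theta_e\rangle}.
\]
If $\lambda_e\ne0$, there are at least $r$ bits of $t_e$ on which this factor does not depend.
Thus $\psi\gamma$ has at most $q^\ell R^{-\deg\gamma}$ distinct rows.
We sum over the characters and apply (\ref{eq:tail}).
\end{proof}

\subsection{Dense pieces}

The two lemmas of this subsection are variants of arguments in~\cite{GLMWZ16,KMR17}.
Let $\alpha\in[q]^I$.
A function $f\ge0$ on $X$ is \emph{$(I,\alpha)$-dense} if it vanishes unless $x_I=\alpha$, and
\[
\sum_{x:\,x_F=\alpha'}f(x)\le q^{-|F|/2}\sum_x f(x)\qquad\text{for all }F\subseteq[\ell]\setminus I,\ \alpha'\in[q]^F.
\]
These functions form a polyhedral cone.

\begin{lemma}\label{lem:piece}
Let $f$ be $(I,\alpha)$-dense with $|I|\le w$, and let $\zeta\in\Sigma^I$.
Let $g\ge0$ be a function on $\Omega$ that vanishes unless $y[\alpha]=\zeta$ and satisfies $\max g\le2^{R^2}\Ex g$.
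Then $\Ex[Tfg]\ge-\Lambda^{-29}\Ex[fg]$.
If $\zeta$ is allowed, then $\Ex[Tfg]\ge\frac12\Ex[fg]$.
\end{lemma}

\begin{proof}
We may assume $\Ex f=\Ex g=1$.
Let $\gamma$ be a character whose support $F$ is nonempty and disjoint from $I$, and put $Q(\omega)=\Ex_x[f\gamma]$.
For fixed $\theta$, this is a multilinear polynomial of degree $|F|$ in the independent signs $(-1)^{\langle\lambda_e,\eta_{e,i}\rangle}$, $e\in F$.
It has one coefficient for each value of $(i_e)_{e\in F}$.
In absolute value, this coefficient is at most the probability of that value under $f$, which is at most $R^{4|F|}q^{-|F|/2}=R^{-4|F|}$.
So the sum of the squared coefficients is at most $R^{-4|F|}$.
Bonami's inequality with $\rho=R^2$, applied for every $\theta$, gives $\|Q\|_\rho\le R^{-|F|}$.
Hence $c_\gamma:=\Ex[fg\gamma]$ satisfies
\[
|c_\gamma|\le\big(\Ex[g|Q|^\rho]\big)^{1/\rho}\le2\|Q\|_\rho\le2R^{-\deg\gamma}.
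\]

Let $\Delta(z)$ be $\sigma^{|I|}$ if $z_I=\zeta$, and $0$ otherwise.
If $(x,\omega)$ has density $fg$, then $y[x]$ has density $\Delta\sum_\gamma c_\gamma\gamma$ on $\Sigma^\ell$.
Here $\gamma$ ranges over the characters with support disjoint from $I$, and the trivial character has coefficient~$1$.
Therefore
\[
\Ex[Tfg]=\sum_\gamma c_\gamma\,\Ex_z[T\Delta\gamma].
\]
The trivial character contributes $m:=\sigma^{|I|}\mu_I(\zeta)$.
If $\deg\gamma\le k-w$, then $\Ex_z[T\Delta\gamma]$ is a mean under a probability distribution $\mu_J$, and so has absolute value at most $m$.
The nontrivial characters of these degrees thus contribute at least $-2m\sum_{i\ge1}(B/R)^i\ge-m/4$.
By (\ref{eq:tail}), the remaining characters contribute at least $-2\Lambda^{0.1}\Lambda^{-30}\ge-\Lambda^{-29}$.
So $\Ex[Tfg]\ge\frac34m-\Lambda^{-29}$.
We always have $m\ge0$, and $m\ge1$ if $\zeta$ is allowed.
\end{proof}

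A \emph{decomposition} of a function $f\ge0$ on $X$ is an expression
\[
f=f^\circ+\sum_{|I|\le w}\ \sum_{\alpha\in[q]^I}f_{I,\alpha},
\]
where each $f_{I,\alpha}$ is $(I,\alpha)$-dense and the \emph{remainder} $f^\circ$ is nonnegative.
It is \emph{optimal} if $\Ex f^\circ$ is as small as possible.

\begin{lemma}\label{lem:decomp}
The optimal decompositions of $f$ form a nonempty convex set, and the map from $f$ to this set has a closed graph.
Every optimal decomposition satisfies $\Ex f^\circ\le\Lambda^{-8}\max f^\circ$.
\end{lemma}

\begin{proof}
The optimal decompositions are the optimal solutions of a feasible and bounded LP with right-hand side $f$.
By duality, its value is a maximum of finitely many linear functions of $f$, and so is continuous. This proves the first statement.

Suppose that $f^\circ\ne0$.
Choose an inclusion-maximal set $I\subseteq[\ell]$ such that, for some $\alpha$, the pointers with $x_I=\alpha$ carry at least a fraction $q^{-|I|/2}$ of the weight of $f^\circ$.
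The empty set has this property, so $I$ exists.
By maximality, the restriction of $f^\circ$ to these pointers is $(I,\alpha)$-dense.
If $|I|\le w$, we could move it from $f^\circ$ to $f_{I,\alpha}$, contradicting optimality.
So $|I|>w$.
Now $q^{-|I|/2}\Ex f^\circ\le q^{-|I|}\max f^\circ$ and $q^{-w/2}=\Lambda^{-8}$ give the claim.
\end{proof}

\subsection{Decomposing and scaling at the same time}

Fix a certificate (\ref{eq:cert}) of size $s\le\Lambda$.
The constant $1$ in it may be negligible compared with the other terms.
So we delete their forbidden pieces and rescale what is left.
Rescaling changes which pieces are dense, and this is why we need a fixed point.

\begin{lemma}\label{lem:fix}
There are positive functions $u$ on $X$ and $v$ on $\Omega$ with $\Ex u=1$, and optimal decompositions $ua_j=f_j^\circ+\sum_{I,\alpha}f_{j,I,\alpha}$ for $j\in[s]$, such that every row and every column of
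\begin{equation}\label{eq:P}
P=uv+\sum_{j=1}^s vb_j\Big(f_j^\circ+\sum_{I,\alpha}f_{j,I,\alpha}\,(1-\varphi_I)\Big)
\end{equation}
has average $1$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of all families $D=(a_{j,I,\alpha})$ of nonnegative functions on $X$ with $\sum_{I,\alpha}a_{j,I,\alpha}\le a_j$ for every $j$.
This set is compact and convex. For $D\in\mathcal D$, put
\[
N_D=1+\sum_j b_j\Big(a_j-\sum_{I,\alpha}a_{j,I,\alpha}\,\varphi_I\Big).
\]
All entries of $N_D$ lie in $[1,K]$, where $K$ is the largest value of the left-hand side of (\ref{eq:cert}).
Let $u_D,v_D$ be the scalings of $N_D$ from Sinkhorn's theorem.
They satisfy $v_D=1/\Ex_x[u_DN_D]\in[1/K,1]$ and $u_D=1/\Ex_\omega[N_Dv_D]\in[1/K,K]$.
Since they are unique and stay in a compact set, they depend continuously on $D$.

Let $\Phi(D)$ be the set of all $(\tilde a_{j,I,\alpha})\in\mathcal D$ such that, for every $j$, the functions $u_D\tilde a_{j,I,\alpha}$ are the dense parts of an optimal decomposition of $u_Da_j$.
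By Lemma~\ref{lem:decomp}, $\Phi$ has nonempty convex values and a closed graph.
Kakutani's theorem gives a family $D\in\Phi(D)$.
We take $u=u_D$, $v=v_D$ and $f_{j,I,\alpha}=ua_{j,I,\alpha}$. Then $P=uN_Dv$.
\end{proof}

\begin{lemma}\label{lem:lower}
The matrix $P$ satisfies $\rank P\le\Lambda^{18}$ and $\Ex[TP]\ge\Lambda^{-1}$.
\end{lemma}

\begin{proof}
Put $a_0=b_0=1$, and choose an optimal decomposition of $ua_0$ as well.
On the support of $f_{j,I,\alpha}$, the pattern $y[x]_I=y[\alpha]$ depends only on the column.
So (\ref{eq:P}) writes $P$ as a sum of nonnegative rank-one terms of two kinds:
\begin{itemize}
\item the \emph{remainders} $f_j^\circ\cdot vb_j$ for $0\le j\le s$;
\item the \emph{pieces} $f_{j,I,\alpha}\cdot vb_j\mathbf 1_{y[\alpha]=\zeta}$, where $\zeta$ is arbitrary for $j=0$ and allowed for $j\ge1$.
\end{itemize}
There are at most $(s+1)\big(1+(1+Bq)^w\big)\le\Lambda^{18}$ terms. This bounds the rank.

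Call $\Ex f\,\Ex g$ the \emph{mass} of a term $f(x)g(\omega)$. The masses sum to $1$.
Since the rows and columns of $P$ have average $1$, every term satisfies
\begin{equation}\label{eq:flat}
\max f\cdot\Ex g\le1,\qquad \Ex f\cdot\max g\le1.
\end{equation}
By Lemma~\ref{lem:decomp} and (\ref{eq:flat}), each remainder has mass at most $\Lambda^{-8}$.
So the remainders and the pieces of mass less than $\Lambda^{-25}$ have total mass at most $3\Lambda^{-7}$.
By (\ref{eq:flat}), every other piece has $\max g\le\Lambda^{25}\Ex g\le2^{R^2}\Ex g$, and Lemma~\ref{lem:piece} applies to it.
Let $\tau=1-\Ex v$ be the total mass of the terms with $j\ge1$. We obtain
\begin{equation}\label{eq:first}
\Ex[TP]\ge\tfrac12\big(\tau-3\Lambda^{-7}\big)-\Lambda^{-29}-3\Lambda^{-7}\Lambda^{0.1}\ge\tau/2-\Lambda^{-6}.
\end{equation}

For small $\tau$ we use a second estimate.
Since $uv\le P$, the bounds (\ref{eq:flat}) also hold for $uv$. They give $(1-\tau)u\le1$ and $v\le1$.
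Thus $(1-\tau)uv\le\min(1,P)$, and
\[
\Ex|P-1|=2\big(1-\Ex\min(1,P)\big)\le2\big(1-(1-\tau)^2\big)\le4\tau.
\]
As $\Ex T=1$, it follows that $\Ex[TP]\ge1-4\tau\Lambda^{0.1}$.
If $\tau\le\Lambda^{-0.1}/8$, this is at least $1/2$.
Otherwise, the right-hand side of (\ref{eq:first}) is at least $\Lambda^{-1}$.
\end{proof}

\begin{theorem}\label{thm:cert}
Suppose that a pseudo-distribution of level $k$ is given and that (\ref{eq:param}) holds.
Then every certificate has size greater than $R^w$.
\end{theorem}

\begin{proof}
Assume that $s\le\Lambda$, and let $P$ be as above.
Equations (\ref{eq:cert}) and (\ref{eq:P}) give
\[
P=\sum_j(ua'_j)(vb'_j)\,\varphi_{I_j}-\sum_j\sum_{|I|\le w}\Big(\sum_\alpha f_{j,I,\alpha}\Big)(vb_j)\,\varphi_I.
\]
These are at most $s(1+B^w)\le\Lambda^2$ terms, and each is a matrix $\varphi_I$ with rescaled rows and columns.
By Lemma~\ref{lem:rank}, the matrix $M=\psi\,TP$ has rank at most $\Lambda^{-28}q^\ell$.

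The rows and columns of $P$ have average $1$, so the operator $g\mapsto\Ex_\omega[Pg]$ is a contraction for $\|\cdot\|_2$.
Its squared singular values sum to $\|P\|_2^2$.
Hence $\|P\|_2^2\le\rank P\le\Lambda^{18}$, and $\|M\|_2\le\Lambda^{9.1}$.

Let $\pi$ be the orthogonal projection onto the row space of $M$.
The rows $\psi_x$ of $\psi$ are orthonormal, so $\sum_x\|\pi\psi_x\|_2^2\le\rank M$.
By the Cauchy--Schwarz inequality,
\[
\Ex[TP]=\Ex_x\langle M_x,\pi\psi_x\rangle\le\|M\|_2\,\big(q^{-\ell}\rank M\big)^{1/2}\le\Lambda^{9.1-14}.
\]
This contradicts Lemma~\ref{lem:lower}.
\end{proof}

\section{Polyhedral Results}
\label{sec:results}

In this section $n$ is sufficiently large, and $c$ and $C$ are positive absolute constants. We have not tried to optimize them.
Vertices that a construction does not use are isolated and receive a fixed one of the available colors.

\subsection{Dual bound of an edge-triggered model}

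Let $\ell$ be the largest power of two with $\ell^{10241}\le n$.
For $Q\subseteq V$, let $G_Q$ be the graph whose edges are all pairs inside $Q$.
As in~\cite{CLRS16}, we place a small instance at an unknown position in $V$.

\begin{lemma}\label{lem:clique}
Let $h$ be a power of two with $128\le h<\ell$.
If a system of size $s$ is feasible for all $h$-colorable graphs and infeasible for all $G_Q$ with $|Q|=\ell$, then $sn^2>\ell^{20h}$.
\end{lemma}

\begin{proof}
Take $\sigma=k=h$, $R=\ell^{640}$ and $q=R^{16}$. Then (\ref{eq:param}) holds and $\ell q\le n$.
Let $\mu_J$ be the uniform distribution on the injective maps $J\to\Sigma$.
This is a pseudo-distribution of level $h$, in which equal symbols on two coordinates are forbidden.

Regard $[\ell]\times[q]$ as a subset of $V$.
A table $y$ is then a coloring with $h$ colors, and a pointer $x$ gives the set $Q_x=\{(e,x_e):e\in[\ell]\}$.
If a pair $\{(e,a),(e',a')\}$ is a monochromatic edge of $G_{Q_x}$, then $y[x]_{\{e,e'\}}$ is forbidden.
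So Lemma~\ref{lem:farkas} yields a certificate of size at most $sn^2$.
Theorem~\ref{thm:cert} gives $sn^2>R^{h/32}=\ell^{20h}$.
\end{proof}

\begin{theorem}\label{thm:dual}
For every edge-triggered model of size at most $s$, where $s\ge n$, and every $L\ge1$, there is a set $Q$ of at least $n^c$ vertices with the following property.
For $G_Q$ and each of its subgraphs, every tree with at most $L$ leaves has bound at most
\[
C\,(1+\log L)\,\frac{\log s}{\log n}.
\]
In particular, a model of polynomial size has dual bound $O(1)$ on a graph with clique number at least $n^c$.
\end{theorem}

\begin{proof}
Let $h\ge128$ be the least power of two with $\ell^{20h}\ge n^2(s+2)^{1+\log L}$.
Since $\log\ell=\Omega(\log n)$, the number $h$ is at most the stated bound.
If $h\ge\ell$, we take any $Q$ of size $\ell$. Then $G_Q$ is $h$-colorable, so no tree has bound greater than $h$.

Otherwise, consider the system of Lemma~\ref{lem:tree}.
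By Lemma~\ref{lem:clique}, it is feasible for some $G_Q$ with $|Q|=\ell$.
So no tree for $G_Q$ with at most $L$ leaves has bound greater than $h$.
Deleting edges cannot increase the bound of a tree.
\end{proof}

\begin{remark}[tightness]
For every set of $h$ vertices, add the inequality that the objective is at least $h$, triggered by all pairs in the set.
These at most $n^h$ inequalities give dual bound at least $h$ on every graph with a clique of size $h$.
So the order $\log s/\log n$ cannot be improved.
\end{remark}

\begin{corollary}\label{cor:mlp}
Let $h=\ell/2$.
\begin{enumerate}
\item Let $\bar e(G)$ be the indicator vector of the non-edges of $G$, and let $A'$ be a nonnegative matrix.
If the linear system $Ap\le b+A'\bar e(G)$ is feasible for all $h$-colorable graphs and infeasible for all graphs with a clique of size $\ell$, then it has $2^{n^{\Omega(1)}}$ rows.
\item For $Q\subseteq V$ with $|Q|=\ell$ and a coloring $\kappa$ with $h$ colors, let $M(Q,\kappa)$ be the number of monochromatic pairs in $Q$.
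For every $\varepsilon\in(0,1]$, the matrix with entries $M(Q,\kappa)-\varepsilon$ has nonnegative rank greater than $\ell^{10\ell}=2^{n^{\Omega(1)}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, replace $\bar e(G)$ by new variables $z_{uv}\le1$, and let the edge $uv$ trigger $z_{uv}\le0$.
Since $A'\ge0$, this does not change feasibility. Now apply Lemma~\ref{lem:clique}.

For the second part, restrict $M$ to the pointers and tables in the proof of Lemma~\ref{lem:clique}.
It is a sum of rank-one terms, one for each pair of vertices.
So a nonnegative factorization of $M-\varepsilon$ with $s$ terms turns $1+(M-\varepsilon)/\varepsilon=M/\varepsilon$ into a certificate of size at most $\max(s,n^2)$.
By Theorem~\ref{thm:cert}, this exceeds $\ell^{10\ell}$, and $\ell^{10\ell}>n^2$.
\end{proof}

\subsection{Three colors}
\label{sec:three}

The remaining results use Tseitin's parity equations with the pseudo-distribution of Grigoriev~\cite{G01}.
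Let $m$ be a large power of two.
There is a $3$-regular graph $\Gamma$ on $m$ nodes with $|\delta(U)|\ge|U|/6$ whenever $|U|\le m/2$~\cite{B88}.
From now on $\ell=3m/2$, and we identify the edges of $\Gamma$ with $[\ell]$.
Choose $\beta_u\in\F_2$ with $\sum_u\beta_u=1$, and consider the equations
\begin{equation}\label{eq:tseitin}
\sum_{e\in\delta(u)}z_e=\beta_u\qquad\text{for all nodes $u$ of $\Gamma$}.
\end{equation}
Their sum is $0=1$, so they have no solution. Let $\Sigma=\F_2$, $R=m^{640}$ and $q=R^{16}$.

\begin{lemma}\label{lem:tseitin}
There is a pseudo-distribution in which every pattern on $\delta(u)$ that violates the equation of $u$ is forbidden, and for which every certificate has size greater than $q^{m/20000}$.
\end{lemma}

\begin{proof}
Let $w=\lfloor m/1000\rfloor$ and $k=32w$.
For $|J|\le k$, let $\mathcal U_J$ consist of all node sets $U$ with $|U|\le m/2$ and $\delta(U)\subseteq J$.
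By expansion, these sets have at most $6k<m/5$ nodes.
So $\mathcal U_J$ is closed under symmetric difference, and the linear map $U\mapsto\delta(U)$ is injective on it.
Hence the equations
\[
\sum_{e\in\delta(U)}z_e=\sum_{u\in U}\beta_u\qquad(U\in\mathcal U_J)
\]
have a solution in $\F_2^J$. Let $\mu_J$ be uniform on their solutions.

Consider a character with support $F\subseteq J$.
Its mean under $\mu_J$ is $(-1)^{\sum_{u\in U}\beta_u}$ if $F=\delta(U)$ for some $U$ with $|U|\le m/2$, and $0$ otherwise.
This does not depend on $J$, so the marginals are consistent.
The sets $U=\{u\}$ show that the violating patterns are forbidden.
Finally, (\ref{eq:param}) holds and $R^w\ge q^{m/20000}$, so Theorem~\ref{thm:cert} applies.
\end{proof}

\begin{theorem}\label{thm:three}
For every edge-triggered model of size at most $2^{n^c}$, there is a graph $G$ with $\chi(G)\ge4$ for which every tree with at most $2^{n^c}$ leaves has bound at most $3$.
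\end{theorem}

\begin{proof}
Write each equation (\ref{eq:tseitin}) as four clauses, and apply the standard reduction from 3-SAT to $3$-coloring~\cite{GJS76}.
It gives a graph $G_0$ with $O(m)$ vertices that is not $3$-colorable.
The graph consists of a fixed triangle, a vertex for each literal and a gadget for each clause.
We can assign to each vertex $v$ a set $D(v)$ of at most three variables, and a color in $[3]$ that depends only on their values, so that an edge is monochromatic only if it belongs to the gadget of a violated clause.

Take the vertices $(v,a)$ with $a\in[q]^{D(v)}$.
Choose $m$ as large as possible so that there are at most $n$ of them. Then $m=n^{\Omega(1)}$.
A pointer $x$ gives the copy $G_x$ of $G_0$ on the vertices $(v,x_{D(v)})$.
A table $y$ gives the coloring in which $(v,a)$ has the color of $v$ under the values $y[a]$.
A given pair can be a monochromatic edge of $G_x$ only if $y[x]$ violates the equation to which its gadget belongs.

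Apply Lemma~\ref{lem:tree} with $h=3$ and $L=2^{n^c}$.
If the resulting system were infeasible for all $G_x$, then Lemma~\ref{lem:farkas} would give a certificate of size $2^{O(n^{2c})}$.
For small $c$, this contradicts Lemma~\ref{lem:tseitin}.
So some $G_x$ has the required property.
\end{proof}

\subsection{Number of binary variables}

We keep the notation of Section~\ref{sec:three}, but exchange the roles of graphs and colorings.
A table will now describe a graph, and each of many color classes will describe a pointer.
The construction is a conflict graph in the style of~\cite{FGLSS96}.

Let $t=q^4$ and $H=(m+1)t$. The graph $G^*$ has $(3m+1)t$ vertices:
\begin{itemize}
\item a clique of $H$ vertices $r_i$ and $r_{u,i}$, for $i\in[t]$ and the nodes $u$ of $\Gamma$;
\item for every node $u$, a clique $V_u$ of $2t$ vertices, in which each \emph{label} $a\in[q]^{\delta(u)}$ is carried by $2q$ vertices.
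\end{itemize}
Every vertex of $V_u$ is adjacent to all $r_{u',i}$ with $u'\ne u$.
For every edge $e=uu'$ of $\Gamma$, a vertex of $V_u$ is adjacent to a vertex of $V_{u'}$ if their labels differ at $e$.

For $i\in[t]$ and a table $y$, we obtain $G_{i,y}$ from $G^*$ by joining $r_i$ to every vertex of every $V_u$ whose label $a$ is such that $y[a]$ violates the equation of $u$.
We call a tuple $(x^1,\dots,x^t)\in X^t$ \emph{balanced} if, for every $u$ and $a$, at most $2q$ of its pointers restrict to $a$ on $\delta(u)$.

\begin{lemma}\label{lem:gadget}
Every $G_{i,y}$ has chromatic number greater than $H$.
At least half of all tuples are balanced.
For every balanced tuple, $G^*$ has a proper coloring with $H$ colors in which, for all $i$ and $u$, the class of $r_i$ meets $V_u$ in a vertex with label $x^i_{\delta(u)}$.
\end{lemma}

\begin{proof}
In a proper coloring with $H$ colors, the clique $V_u$ can only use the $2t$ colors of the vertices $r_1,\dots,r_t$ and $r_{u,1},\dots,r_{u,t}$. So it uses all of them.
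The class of $r_i$ therefore meets every $V_u$, and the labels in this class are restrictions of one pointer $x$.
In $G_{i,y}$, the word $y[x]$ would then solve (\ref{eq:tseitin}), which is impossible.

In a random tuple, the number of pointers that restrict to a given label has mean $q$.
By the Chernoff bound, the tuple is unbalanced with probability at most $mq^3\exp(-q/3)\le1/2$.
For a balanced tuple, we choose distinct vertices of $V_u$ with the labels $x^1_{\delta(u)},\dots,x^t_{\delta(u)}$ and give them the colors of $r_1,\dots,r_t$.
The other $t$ vertices of $V_u$ receive the colors of $r_{u,1},\dots,r_{u,t}$.
\end{proof}

\begin{theorem}\label{thm:binary}
Every edge-triggered model of size at most $2^{n^c}$ has at least $c\,n\log n$ binary variables.
There is an edge-triggered model of size $O(n^3)$ with $n\lceil\log n\rceil$ binary variables.
\end{theorem}

\begin{proof}
For the upper bound, let all variables of ASS be continuous in $[0,1]$.
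For $v\in V$ and $j\in[\lceil\log n\rceil]$, add a binary variable that equals the sum of those $x_{v,i}$ for which the $j$-th bit of $i-1$ is one.
Integrality of these variables forces all $x_{v,i}$ to be integral.

For the lower bound, let $m$ be the largest power of two with $(3m+1)t\le n$.
Then $mt=\Omega(n)$, $m=n^{\Omega(1)}$ and $\log q=\Omega(\log n)$.
Consider a model of size $s$ with $d$ binary variables.
For each balanced tuple, take the coloring $\kappa$ from Lemma~\ref{lem:gadget} and a solution for $K_\kappa$ of value at most $H$ with integral binary variables.
At least $2^{-d-1}q^{\ell t}$ tuples lead to the same values of the binary variables.
Hence, for some $i\in[t]$, the set $X'$ of their $i$-th pointers satisfies
\[
|X'|\ge2^{-(d+1)/t}q^\ell.
\]
For every $x\in X'$, fix one of these tuples with $x^i=x$, and let $\kappa_x$ be its coloring.

Fix the binary variables to their common values by equations, and add the inequality that the objective is at most $H$.
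The resulting system is feasible for every $K_{\kappa_x}$.
By Lemma~\ref{lem:gadget}, it is infeasible for every $G_{i,y}$.
An edge of $G_{i,y}$ that is monochromatic under $\kappa_x$ joins $r_i$ to some $V_u$, and then $y[x]$ violates the equation of $u$.
So Lemma~\ref{lem:farkas} gives a certificate of size at most $(s+1)n^2$, except that it holds only on $X'\times Y$.

To extend it, identify $X$ with $\mathbb Z_q^\ell$.
By a union bound, $\lceil(q^\ell/|X'|)\,\ell\ln q\rceil+1\le q\,2^{(d+1)/t}$ random translates of $X'$ cover $X$ with positive probability.
For a translate $X'+g$, evaluate the identity at the pointer $x-g$ and the table $y^g$ with $y^g_{e,a}=y_{e,a+g_e}$.
Since $y^g[x-g]=y[x]$, this gives an identity of the same kind on $(X'+g)\times Y$.
Assign every pointer to one translate that contains it.
Multiply each identity by the indicator function of the pointers assigned to it, and add them.
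This is a certificate on $X\times Y$, so Lemma~\ref{lem:tseitin} gives
\[
q\,2^{(d+1)/t}(s+1)\,n^2>q^{m/20000}.
\]
For small $c$ we have $\log s\le m$.
It follows that $d=\Omega(tm\log q)=\Omega(n\log n)$.
\end{proof}

\end{document}
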